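\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Redundancy Detection with two Variables per Inequality\\ in Time Nearly Linear in the Number of Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A constraint of a linear system is \emph{redundant} if the other constraints imply it. We consider systems of $n$ inequalities in $d$ variables from the class $LI(2)$, in which no inequality involves more than two variables. Fukuda and Szedl\'ak showed that, given an interior point, all redundancies of such a system can be found in time $O(nd^2s\log s)$, where $s$ is the number of facets.

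We remove the factor $s$. Our algorithm is strongly polynomial and randomized, its output is always correct, and its expected running time is $O(nd^2\log^{O(1)}s)$. For all values of $d$ and $s$ this also gains a power of $s$ over what the faster feasibility algorithms found since then would give. Finally, we show that lowering the exponent of $d$ would beat exhaustive search for cliques by a polynomial factor.
\end{abstract}

\section{Introduction}
Linear systems that come from modelling or from variable elimination often contain many constraints that have no effect on the solution set. Removing them gives a smaller description and speeds up later computations.

We consider a system $Ax\le b$ of $n$ inequalities in $d$ variables whose solution set has $s$ facets. Whether one constraint is implied by the others can be decided by one linear program. Clarkson \cite{C94} showed how to find all redundancies with $n$ linear programs of only about $s$ constraints each, by collecting facets through ray shooting from an interior point.

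Our subject is the class $LI(2)$ of systems with at most two variables in each inequality. For this class Hochbaum and Naor \cite{HN} decide feasibility in time $O(nd^2\log n)$. Fukuda and Szedl\'ak \cite{FS} turned their algorithm into a test for full-dimensionality, and used it in place of the linear programs in Clarkson's method. Their main theorem is that all redundancies can be detected in time $O(nd^2s\log s)$ if an interior point is given.

We know of no later bound stated for this problem, but one is implicit in the literature. Improving on Cohen and Megiddo \cite{CM}, Karczmarz \cite{K} decides feasibility in expected time $\tilde O(nd+d^{3/2}n^{3/4})$, where $\tilde O$ hides logarithmic factors. Used in the scheme of \cite{FS} with slightly tightened constraints, this detects all redundancies in expected time
\begin{equation}\label{eq:old}
\tilde O\big(n\,(ds+d^{3/2}s^{3/4})\big).
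\end{equation}
Strongly polynomial optimization is now available for $LI(2)$ \cite{DKNOV} and has been announced for all linear programs (see \cite{LTF}), but with larger running times. Moreover, whichever solver is used, handing it $s$ constraints $n$ times costs order $ns$, which may be quadratic in $n$.

Our main result is a Las Vegas algorithm with expected running time
\[O(nd^2\log^{O(1)}s)\]
(see Theorem \ref{thm:main}). Up to logarithmic factors, all redundancies thus cost as much as a single run of the Hochbaum-Naor algorithm. We gain a factor $s$ over \cite{FS}. Over \eqref{eq:old} we gain a factor $s/d+s^{3/4}/d^{1/2}$, which is always $\Omega(s^{1/4})$. If $s$ is polynomially larger than $d^2$, we get below $ns$. In contrast to \cite{FS} we use randomization, and we have not tried to keep the power of the logarithm small.

The main work is to test one constraint in time $\tilde O(d^2)$. After one preprocessing step, shared by many tests, a test becomes a search for one parameter $t$, and each value of $t$ can be checked by Dijkstra's algorithm. Parametric search \cite{M} would need about $d$ such checks. We reduce their number to $\tilde O(\sqrt d)$ by arranging the variables on a line so that the relevant paths cross each gap only a few times. The same arrangement lets us perform a check on a random sample of the constraints, in amortized time $\tilde O(d^{3/2})$.

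Parametric search over shortest paths with nonnegative lengths is also used in \cite{KNS}, for minimum ratio cycles. For ordinary shortest paths, about $\sqrt d$ rounds with about $d^2$ work are obtained by a different method in \cite{HLLZ}. With exact checks, that tradeoff would give $d^{5/2}$ per test. Other borrowed ideas are credited where they appear.

In Section \ref{sec:main} we derive the main theorem from the test. The test is developed in Sections \ref{sec:net}, \ref{sec:layout} and \ref{sec:search}. Section \ref{sec:low} treats systems without interior points, and Section \ref{sec:clique} gives evidence that the factor $d^2$ is hard to avoid.

\section{Definitions and Preliminaries}
Let $Ax\le b$ be a system in $LI(2)$ with integer coefficients and with no zero row or column in $A$. Let $P=\{x\mid Ax\le b\}$. For $S\subseteq[n]=\{1,\dots,n\}$ we write $A_Sx\le b_S$ for the subsystem indexed by $S$. Until Section \ref{sec:low} the system is \emph{full-dimensional}, that is, it has an \emph{interior point} $z$ with $Az<b$.

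To \emph{detect all redundancies} means to output one constraint for each of the $s$ facets of $P$. If no constraint is a positive multiple of another, these are exactly the nonredundant constraints. Every variable occurs in one of them, since otherwise $P$ would be invariant along a coordinate axis and $A$ would have a zero column. Hence $d\le2s$.

Running times count arithmetic operations, comparisons and tosses of coins with a given rational bias. All numbers will have polynomial encoding length. Logarithms in time bounds are understood to be at least $1$.

\paragraph{Types and Tables} Put $x_{-i}=-x_i$. Every constraint then reads $ax_u+a'x_v\le b_j$ or $ax_u\le b_j$, with $a,a'>0$ and $u,v\in\{\pm1,\dots,\pm d\}$. Its \emph{type} is $\{u,v\}$ or $\{u\}$. A \emph{table} for $S$ stores, for every type, a minimal subsystem equivalent to the constraints of that type in $S$, as an array sorted by slope. Planar halfplane intersection computes a table in time $O(d^2+|S|\log|S|)$.

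\paragraph{Doubling and Frames} The \emph{doubled system} of $T\subseteq[n]$ (see \cite{HMNT}) has $2d$ independent variables $y_{\pm1},\dots,y_{\pm d}$. For every two-variable constraint $ax_u+a'x_v\le b_j$ in $T$ it contains
\[ay_u-a'y_{-v}\le b_j,\qquad a'y_v-ay_{-u}\le b_j.\]
If $x$ satisfies the two-variable constraints of $T$, then $y_u=x_u$ solves the doubled system. Conversely, if $y$ solves the doubled system, then $x_i=(y_i-y_{-i})/2$ satisfies these constraints.

Let $U$ be the largest absolute value of an entry of $A$ or $b$. Put $D=(2U)^{2d}$ and $M=D^2$. By Hadamard's inequality, $D$ bounds all subdeterminants of $(A\mid b)$ and of the matrix of a doubled system. By Cramer's rule every facet of $P$ therefore has a relative interior point in $(-M,M)^d$.

The solutions of a doubled system are closed under componentwise maximum. Let $h$ be the greatest solution for $T$ with all entries at most $M$. The \emph{frame} of $T$ is the box $Q=\{x\mid x_u\le h_u\text{ for all }u\}$. It contains every point of $[-M,M]^d$ that satisfies the two-variable constraints, so it is full-dimensional. We compute it with the following result of Karczmarz \cite[Theorem 1.1 and Corollary 1.2]{K}. If a feasible system has $k$ variables and $m$ inequalities, each with at most one positive and at most one negative coefficient, then a Las Vegas algorithm finds its greatest solution in expected time $\tilde O(km+k^3)$.

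\section{A Redundancy Detection Algorithm with Nearly Linear Dependence on the Number of Constraints}\label{sec:main}
This section proves the main result. It relies on the following test, whose proof occupies Sections \ref{sec:net} to \ref{sec:search}.

\begin{theorem}\label{thm:test}
Let $S\subseteq T\subseteq[n]$ and $r\in[n]\setminus S$. Given a table for $S$ and the frame of $T$, an algorithm \emph{Test}$(r,S,T)$ with expected running time $O(d^2\log^{11}(d+|S|))$ does one of the following.
\begin{enumerate}
\item It returns a point $x$ with $A_Sx\le b_S$ and $A_rx>b_r$.
\item It correctly reports that $r$ induces no facet of $P$ other than those induced by $S$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:main}
Let $Ax\le b$ be a system in $LI(2)$ with a given interior point $z$. Then the algorithm below detects all redundancies in expected time $O(nd^2\log^{O(1)}s)$.
\end{theorem}

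\begin{tabbing}
123\=123\=123\=123\=123\=123\=\kill
\>Algorithm Facets $(A,b,z)$;\\
\>{\bf begin}\\
\>\>$g:=2d$;\\
\>\>{\bf while} $g^5\le n$ {\bf do}\\
\>\>\>$S:=\emptyset$, $R:=\emptyset$;\\
\>\>\>{\bf while} $|S|\le g$ and there is $r\in[n]\setminus(R\cup S)$ {\bf do}\\
\>\>\>\>{\bf if} Test$(r,S,S)$ returns a point $x$ {\bf then} add RayShoot$(z,x)$ to $S$\\
\>\>\>\>{\bf else} add $r$ to $R$;\\
\>\>\>{\bf endwhile};\\
\>\>\>{\bf if} $R\cup S=[n]$ {\bf then} output $S$ and stop {\bf else} $g:=g^2$;\\
\>\>{\bf endwhile};\\
\>\>$T:=$ the set of constraints stored in a table for $[n]$;\\
\>\>output all $r\in T$ for which Test$(r,T\setminus\{r\},T)$ returns a point;\\
\>{\bf end}.
\end{tabbing}
With $a_j=A_j/(b_j-A_jz)$, the function RayShoot$(z,x)$ returns an index $j$ that maximizes $a_j(x-z)$. Among these it chooses one with lexicographically largest $a_j$.

If $z$ is not given, it can be found in time $O(nd^2\log n)$ \cite[Theorem 1]{FS}. The last two instructions alone give the bound with $\log n$ in place of $\log s$. The loops serve to remove this dependence on $n$. The inner one is Clarkson's method in the form used in \cite{FS}, and the outer one is Chan's guessing of the output size \cite{Chan}.

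\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with correctness. The facets of $P$ correspond to the nonzero vertices of the convex hull of $0,a_1,\dots,a_n$. If Test returns $x$ in the inner loop, then $a_r(x-z)>1$, while $a_j(x-z)\le1$ for $j\in S$. Hence RayShoot finds a facet that is not yet induced by $S$. No member of $R$ induces such a facet. So if $R\cup S=[n]$, then $S$ contains exactly one constraint for each facet. In the last two instructions, $T$ describes $P$ and no two of its members induce the same facet. Therefore Test returns a point exactly for those that induce a facet.

We turn to the running time and fix a guess $g$ with $g^5\le n$. There are at most $n$ tests, each with $d,|S|\le g$. The table and the frame are recomputed $O(g)$ times, in total expected time $g^4\log^{O(1)}g=O(n)$. For ray shooting we split the constraints into $O(n/g+d^2)$ groups, each of one type and of size at most $g$, as in \cite{Chan}. We compute the planar convex hull of the points $a_j$ of each group, in total time $O(n\log g)$. One call of RayShoot then needs one binary search per group, so all calls together take time $O((n+gd^2)\log g)$. Thus the guess costs $O(nd^2\log^{11}g)$.

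A guess $g\ge s$ succeeds, so $g\le\max\{2d,s^2\}\le4s^2$ throughout. If the last two instructions are reached, then $n<g^5$ and hence $\log n=O(\log s)$. They need one table, one frame and at most $n$ tests, because a table for $T\setminus\{r\}$ is obtained from the table for $T$ by skipping one entry. This proves the bound.
\end{proof}

\section{Facet Tests as Parametric Network Problems}\label{sec:net}
\subsection{Networks}
A \emph{network} is a directed graph $G=(V,E)$, possibly with parallel arcs, in which every arc $e$ carries a strictly increasing affine function $f_e$ with
\[\alpha_e:=f_e(0)\ge0,\qquad\beta_e:=f_e(1)-1\ge0.\]
Thus $f_e(\lambda)\ge\lambda$ on $[0,1]$. A \emph{solution} is a vector $\xi\in[0,1]^V$ with $\xi_v\le f_e(\xi_u)$ for every arc $e=uv$. An arc is \emph{tight} if equality holds. For a walk $W$ let $f_W$ be the composition of the functions along $W$. Paths are simple, and paths and walks may consist of a single vertex.

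\paragraph{Dijkstra's Algorithm} Networks can be treated like time-dependent shortest path problems \cite{Dreyfus}. Given $q\in[0,1]^V$, start with the labels $q_v$. Repeatedly fix the smallest unfixed label and relax the arcs that leave its vertex. Since $f_e(\lambda)\ge\lambda$, labels are fixed in nondecreasing order, and the result $\xi$ is a solution. We also obtain a spanning forest of tight arcs whose roots $u$ have $\xi_u=q_u$. Every solution below $q$ obeys the bound given by any walk. Hence $\xi$ is the greatest solution below $q$, and
\begin{equation}\label{eq:walk}
\xi_v=\min\{f_W(q_u)\mid u\in V,\ W\text{ a walk from $u$ to $v$}\}.
\end{equation}
If for every pair $u,v$ the lower envelope of the functions on the arcs $uv$ is stored as a sorted array, this takes time $O(|V|^2\log|E|)$. With a heap it takes time $O((|V|+|E|)\log|V|)$.

\paragraph{The Mirror Network} Reverse all arcs and replace $f_e$ by $\lambda\mapsto1-f_e^{-1}(1-\lambda)$. The result is again a network. Its solutions are the vectors $\mathbf 1-\xi$ for the solutions $\xi$ of $G$, with the same tight arcs. Its envelopes can be evaluated by binary search in the same arrays. So the least solution of $G$ above a given vector is also found by one run of Dijkstra's algorithm.

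\subsection{The Reduction}
In Section \ref{sec:search} we prove the following.

\begin{theorem}\label{thm:search}
Let $G$ be a network with $O(d)$ vertices and $m$ arcs, with stored envelopes, in which no cycle consists only of arcs carrying the identity. Let $p,q:[0,1]\to[0,1]^V$ be affine, with $q(t)>0$ for $0<t<1$. In expected time $O(d^2\log^{11}(d+m))$ one can find $t\in[0,1]$ and a solution $\xi$ with $p(t)\le\xi\le q(t)$, or decide that there are none.
\end{theorem}

\begin{lemma}\label{lem:eps}
Let $Q$ be a frame. If $r$ induces a facet that no member of $S$ induces, then the interior of $Q$ contains a point $x$ with $A_Sx<b_S$ and $A_rx=b_r+1/(2M)$.
\end{lemma}
\begin{proof}
Let $x'\in(-M,M)^d$ be a relative interior point of the facet. Only positive multiples of constraint $r$ are tight at $x'$, so $A_Sx'<b_S$. Near $x'$ the two-variable constraints define either the whole space or a halfspace whose normal has two nonzero entries. Near $x'$ this set is contained in the box $Q$, so $x'$ is not on the boundary of $Q$.

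Consequently the maximum of $A_rx$ over $\{x\in Q\mid A_Sx\le b_S\}$ exceeds $b_r$. The vector $h$ is a vertex of the system that defines it, so its entries have a common denominator of at most $D$. An optimal vertex $x''$ therefore has a common denominator of at most $D^2=M$, and $A_rx''\ge b_r+1/M$. The required point lies strictly between $x'$ and $x''$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Let $Q'$ be the box obtained from the frame of $T$ by imposing the one-variable constraints of $S$. If the hyperplane $A_rx=b_r+1/(2M)$ misses the interior of $Q'$, the second answer is correct by Lemma \ref{lem:eps}.

Otherwise the hyperplane meets $Q'$ in a union of boxes indexed by $t\in[0,1]$. In each of them the one or two variables of constraint $r$ are fixed to affine functions of $t$, and the other variables keep their ranges. For $0<t<1$ the fixed values lie in the interior of their ranges. By Lemma \ref{lem:eps} it suffices to find a point in one of these boxes that satisfies the two-variable constraints of $S$, or to show that there is none. By doubling, this is the same as solving the doubled system of $S$ with each $y_u$ restricted to the range of $x_u$ in the box.

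Since $S\subseteq T$, the vector $h$ solves this doubled system. By symmetry so does the vector $h'$ with $h'_u=-h_{-u}$, and $h'<h$. Substitute $y_u=h'_u+(h_u-h'_u)\xi_u$. Every inequality takes the form $\xi_v\le f(\xi_u)$ with $f$ increasing, and it holds for $\xi=\mathbf 0$ and for $\xi=\mathbf 1$. So we have a network. The table provides its envelopes, as we can substitute whenever an entry is read. The ranges become bounds $p(t)\le\xi\le q(t)$ as in Theorem \ref{thm:search}. An interior point of $P$ satisfies all doubled inequalities strictly, which excludes a cycle of identities. Hence Theorem \ref{thm:search} applies.
\end{proof}

\section{A Linear Layout for Nearly Shortest Paths}\label{sec:layout}
In this section we consider a directed graph with ordinary nonnegative arc lengths. A path is \emph{nearly shortest} if each of its subpaths is at most $34$ times as long as the distance between its ends. A \emph{layout} is a sequence $\sigma(1),\dots,\sigma(N)$ of vertices, with repetitions allowed. A \emph{lift} of a path $v_0,\dots,v_\ell$ is a choice of positions $i_0,\dots,i_\ell$ with $\sigma(i_j)=v_j$. Its $j$-th arc \emph{crosses} the $|i_j-i_{j-1}|$ gaps between the positions $i_{j-1}$ and $i_j$.

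\begin{lemma}\label{lem:layout}
For a graph on $k$ vertices without cycles of length zero, one can compute in expected time $O(k^2)$ a layout of length $O(k)$ in which every nearly shortest path has a lift that crosses each gap $O(\log^4k)$ times.
\end{lemma}

We grow balls until their outer layer is thin and then duplicate this layer, following Haeupler, Jiang and Saranurak \cite{HJS} and Li \cite{Li}. Here the radii adapt to the remaining vertices, so that the bounds do not depend on the lengths.

\begin{proof}
Add all missing arcs, with a length greater than the sum of all given lengths. This changes no finite distance. Put $\Lambda=\max\{6,\lceil\log_2k\rceil\}$ and $H=\Lambda^2$.

\emph{The construction.} We describe a recursive call on a vertex set $X$. A single vertex is its own layout. Otherwise let $\kappa(u,v)$ be the larger of the two directed distances between $u$ and $v$ in the graph induced by $X$. This is a metric. Let $\rad(u)>0$ be the least radius of a $\kappa$-ball around $u$ that contains more than half of $X$. Choose $c\in X$ at random and compute $\kappa(c,\cdot)$. Put $Y=X$ and repeat the following until $Y$ is empty.
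\begin{enumerate}
\item Take $w\in Y$ with $\kappa(c,w)$ maximal. Put $\Delta=\max\{\kappa(c,w),\rad(c)\}$ and $\eta=\Delta/(8H)$.
\item In the graph induced by $Y$, let $B_i$ be the out-ball of radius $i\eta$ around $w$. Grow it up to the first $i\ge1$ with $|B_i|\le(1+1/\Lambda)|B_{i-1}|$. Do the same for in-balls, alternating between the two runs of Dijkstra's algorithm vertex by vertex. For the run that finishes first, put $B=B_i$ and $B^\circ=B_{i-1}$.
\item If $|B|>\frac34|X|$, start the call again with a new $c$. Otherwise record $B$ and replace $Y$ by $Y\setminus B^\circ$.
\end{enumerate}
The layout of $X$ is the concatenation of the layouts of the recorded sets, in the order of recording. In step 2 we have $i\le H$, since $(1+1/\Lambda)^H\ge k$.

\emph{Size and running time.} Let $c^*$ minimize $\rad$. With probability more than $1/2$ we have $\kappa(c^*,c)\le\rad(c^*)$, and then $\rad(c)\le2\rad(c^*)$. Suppose that such a $c$ causes a restart. Then both balls of radius $\Delta/8$ around $w$ contain more than $\frac34|X|$ vertices. So $\rad(w)\le\Delta/8$ and $\rad(c)\le\Delta/4$. Two sets that each contain more than half of $X$ intersect, so $\kappa(c,w)\le3\Delta/8$. This contradicts the definition of $\Delta$. Hence the expected number of attempts is at most two.

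Step 2 takes time $O(|B||X|)$, and $\sum|B|\le(1+1/\Lambda)|X|$ over the recorded sets. So an attempt costs $O(|X|^2)$, and $\sum|B|^2\le\frac78|X|^2$. The total expected time is therefore $O(k^2)$. The recursion has depth at most $3\Lambda$, so the layout has length at most $(1+1/\Lambda)^{3\Lambda}k=O(k)$.

\emph{The lift.} Arrange the sets $Y$ of all calls in a binary tree. The left child of $Y$ is the first set of the call on $B$, and the right child is $Y\setminus B^\circ$ if this is nonempty. The leaves, from left to right, are the positions. Let $\diam(Y)$ be the largest distance in the whole graph between two vertices of $Y$. By step 1,
\[\diam(Y)\le2\Delta=16H\eta.\]

Fix a nearly shortest path. We assign subpaths, called \emph{stays}, to the nodes, beginning with the whole path at the root. If $B$ is an out-ball, a stay at $Y$ is divided as follows. Scan it from its first vertex, and assign vertices to the right child until a vertex of $B^\circ$ is met. From that vertex on, assign them to the left child as long as they lie in $B$. Then switch back, and continue in this way.

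An arc of the stay that leads from the left to the right child is an \emph{escape}. Its \emph{witness} consists of this arc and the preceding stay in $B$. The witness leads from $B^\circ$ to $Y\setminus B$ inside $Y$, so it is longer than $\eta$. If $B$ is an in-ball, we do the same with all directions reversed. The witnesses belonging to one call are arc-disjoint, since the stays in its recorded sets are disjoint. The assignment to the leaves is our lift.

\emph{Counting crossings.} We claim that every node $Z$ has $O(\Lambda H)$ stays. Let $W$ be the subpath from the first to the last vertex assigned to $Z$. Its length is at most $34\diam(Z)$. Take two consecutive stays at $Z$, and the lowest ancestor at which they lie in a common stay. Between them the path switches between the children of that ancestor in both directions, so one of the arcs between them is an escape there.

Every witness at an ancestor of $Z$ is longer than $\diam(Z)/(16H)$. Among the witnesses of one call whose escapes lie on $W$, at most two extend beyond $W$. So each call contributes at most $34\cdot16H+2$ of the escapes just found. The ancestors of $Z$ belong to $O(\Lambda)$ calls, and the claim follows.

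The positions to the right of a gap are the leaves of at most $3\Lambda$ subtrees. An arc that crosses the gap enters or leaves a stay at the root of one of them. So there are $O(\Lambda^2H)=O(\log^4k)$ crossings.
\end{proof}

\section{The Search Algorithm}\label{sec:search}
We now prove Theorem \ref{thm:search}. The first part of the algorithm builds a layout and shortcuts, using a polylogarithmic number of runs of Dijkstra's algorithm. The second part completes the search on random samples of the arcs.

\subsection{Probes and Windows}
Let $\xi(t)$ be the greatest solution below $q(t)$. Call $t$ \emph{good} if $\xi(t)\ge p(t)$, and \emph{bad} otherwise. Our task is to find a good $t$. By \eqref{eq:walk} every $\xi_v$ is concave.

We may also assume that every $\xi_v$ is monotone. Indeed, take two disjoint copies of $G$, both with the lower bounds $p$. Replace the strictly decreasing functions $q_v$ by $1$ in the first copy, and the strictly increasing ones by $1$ in the second. By \eqref{eq:walk} the original $\xi$ is the minimum of the two new ones, so the good values do not change.

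For a walk $W$ from $u$ to $v$, the affine function
\[F_W(t)=f_W(q_u(t))-p_v(t)\]
is nonnegative at all good values. We maintain a closed interval $I$ of positive length that contains all good values, initially $[0,1]$. A \emph{probe} at an interior point $t$ of $I$ either finds that $t$ is good, which ends the search, or finds a walk with $F_W(t)<0$. In the latter case the slope of $F_W$ identifies a side of $t$ without good values, and we cut that side off $I$. One run of Dijkstra's algorithm performs a probe.

The \emph{window} of $v$ is the interval $\xi_v(I)$. The next lemma adapts the random pivoting of Cohen and Megiddo \cite{CM}.

\begin{lemma}\label{lem:window}
Given a number $\theta_v$ for every $v$, an expected number of $O(\log d)$ runs of Dijkstra's algorithm shrinks $I$ so that no $\theta_v$ lies in the interior of the window of $v$.
\end{lemma}
\begin{proof}
Call $v$ active if $\theta_v$ lies in the interior of its window. Two runs, at the ends of $I$, identify the active vertices. Since $\xi_v$ is concave and monotone, an active $v$ has a unique $t_v\in I$ with $\xi_v(t_v)=\theta_v$. It remains active only while $t_v$ is interior to $I$. Let $\zeta$ be the least solution with $\zeta_v\ge\theta_v$. Then $\xi_v(t)\ge\theta_v$ if and only if $\zeta\le q(t)$, so one run in the mirror network yields $t_v$.

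Choose an active $v$ at random, probe at $t_v$, and repeat. With probability at least $1/2$, a repetition removes at least a quarter of the active vertices.
\end{proof}

Suppose that numbers are given in several sorted lists, and consider those inside an open interval. The weighted median of the medians of the lists leaves at most three quarters of them strictly on either side. We call it a \emph{pivot}. It is found with $O(1)$ binary searches per list. So if every vertex has at most $\ell$ numbers in sorted lists, then $O(\log\ell)$ applications of Lemma \ref{lem:window} \emph{clear} the interiors of all windows of these numbers.

\subsection{First Part: Layout and Shortcuts}
\paragraph{Parallel Arcs} Clear the window of every $u$ of the breakpoints of the envelopes that leave $u$. For each pair $u,v$, keep one arc that attains the envelope on this window. This does not change $\xi(t)$ for $t\in I$, since every tight arc can be replaced by the arc that was kept. From now on $G$ has $O(d^2)$ arcs.

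\paragraph{Cells} To use Lemma \ref{lem:layout} we need fixed lengths for which tight paths are nearly shortest. We divide $(0,1]$ into \emph{cells} $(\lambda_1,\lambda_2]$. Each vertex $v$ belongs to the \emph{group} of a cell that contains $\xi_v(t)$ for all interior points $t$ of $I$. Initially there is one cell, which is valid because $q(t)>0$.

To split a cell at $\theta$, apply Lemma \ref{lem:window} with $\theta_v=\theta$ on its group. Afterwards either $\xi_v\le\theta$ on $I$ or, by concavity, $\xi_v>\theta$ on the interior of $I$. One application splits any number of different cells.

We first split at $1/2$. We describe the treatment of the cells below $1/2$. The others are treated in the same way in the mirror network. Let a cell have the closure $[\lambda_1,\lambda_2]\subseteq[0,1/2]$. For positive $\lambda$ in this closure, $\omega=1/\lambda-1$ ranges over an interval $\Omega$ with ends $1\le\omega_{\min}<\omega_{\max}\le\infty$, and
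\[\ln\big(f_e(\lambda)/\lambda\big)=L_e(\omega):=\ln(1+\beta_e+\alpha_e\omega).\]

Let $\delta$ be the largest power of two below $1/(4|V|)$. Let $\mathcal A$ be the set of values $\alpha_e$ of the arcs inside the group, and let $\mathcal B$ consist of their values $\beta_e$ and the number $1$. The \emph{critical values} are the numbers $2^i\beta/\alpha$ with positive $\alpha\in\mathcal A$, positive $\beta\in\mathcal B$ and integers $i$ with $\delta\le2^i\le1/\delta$. After sorting $\mathcal B$, they form one implicit sorted list for each pair $(\alpha,i)$.

As long as there are critical values in the interior of $\Omega$, we split the cell at their pivot. We do this for all cells simultaneously. Splitting creates no new critical values, so the process ends after $O(\log d)$ rounds, each of expected time $O(d^2\log^2d)$.

An arc with $\alpha_e\omega_{\min}>1$ has $f_e\ge\alpha_e>\lambda_2$ on $[0,1]$, so it cannot be tight inside the group. The \emph{graph of the cell} consists of the group and the remaining arcs inside it, with the lengths $L_e(\omega_{\min})$. Only identities have length zero, so there is no cycle of length zero.

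\begin{lemma}\label{lem:near}
Let $\xi$ be a solution. Let $W$ be a tight path in the graph of a cell, whose vertices have positive values in the closure of the cell. Then $W$ is nearly shortest in that graph.
\end{lemma}
\begin{proof}
Subpaths of $W$ satisfy the same hypothesis. So it suffices to compare $W$ with an arbitrary path $W'$ that has the same ends $u\ne v$. We extend $L$, $\alpha$ and $\beta$ additively to paths. Let $\omega_u\ge\omega_v$ correspond to $\xi_u\le\xi_v$. Then
\begin{equation}\label{eq:sandwich}
L_W(\omega_{\min})\le L_W(\omega_v)\le\ln(\xi_v/\xi_u)\le L_{W'}(\omega_u).
\end{equation}
The middle inequality holds because $W$ is tight and its values are at most $\xi_v$. For the last one, note that $f_e(\lambda)/\lambda$ is nonincreasing. Hence $\ln\max\{\xi_w,\xi_u\}$ grows by at most $L_e(\omega_u)$ when $w$ moves along an arc $e$.

If $\omega_{\max}\le2\omega_{\min}$, then $L_{W'}(\omega_u)\le2L_{W'}(\omega_{\min})$ and we are done. Otherwise, since no critical value is interior to $\Omega$, every pair $(\alpha,\beta)\in\mathcal A\times\mathcal B$ satisfies
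\begin{equation}\label{eq:dich}
\alpha\omega\le\delta\beta\ \text{ for all }\omega\in\Omega,\qquad\text{or}\qquad\beta\le\delta\alpha\omega\ \text{ for all }\omega\in\Omega.
\end{equation}
Taking $\beta=1$ shows that $\alpha_e\omega\le\delta$ for all arcs of the graph. Let $\alpha^*$ and $\beta^*$ be the largest values of $\alpha_e$ and $\beta_e$ on $W'$. We will use that $x/2\le\ln(1+x)\le x$ on $[0,1]$.

Suppose that $(\alpha^*,\beta^*)$ satisfies the first alternative. Then
\[L_{W'}(\omega_u)\le L_{W'}(\omega_{\min})+|V|\alpha^*\omega_u\le L_{W'}(\omega_{\min})+\tfrac14\min\{\beta^*,1\}\le2L_{W'}(\omega_{\min}),\]
and we are done by \eqref{eq:sandwich}.

Otherwise $\alpha^*>0$ and the second alternative holds, so
\[L_{W'}(\omega_u)\le\beta_{W'}+\alpha_{W'}\omega_u\le2\alpha_{W'}\omega_u\le2|V|\delta<\tfrac12.\]
By \eqref{eq:sandwich} we get $\xi_v\le2\xi_u$. As both values are at most $1/2$, this gives $\omega_u\le4\omega_v$. We also get $L_W(\omega_v)<1/2$, and therefore
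\[\beta_W+\alpha_W\omega_v\le2L_W(\omega_v)\le4\alpha_{W'}\omega_u.\]
Thus $\alpha_W\le16\alpha_{W'}$. Moreover, every arc $e$ of $W$ has $\beta_e\le4|V|\alpha^*\omega_u<\alpha^*\omega_u/\delta$. So $(\alpha^*,\beta_e)$ satisfies the second alternative of \eqref{eq:dich}, and summing gives $\beta_W\le\alpha^*\omega_{\min}$. Altogether
\[L_W(\omega_{\min})\le\beta_W+\alpha_W\omega_{\min}\le17\alpha_{W'}\omega_{\min}\le34L_{W'}(\omega_{\min}).\qedhere\]
\end{proof}

\paragraph{The Layout} Apply Lemma \ref{lem:layout} to the graph of every cell with a nonempty group. Concatenate the layouts in the order of the cells, obtaining a layout $\sigma$ of length $N=O(d)$. No logarithm has to be evaluated. The construction only adds lengths, multiplies them by integers up to $8H$ and compares them, so we can work with their exponentials.

Let $t$ be interior to $I$ and $v\in V$. There is a path to $v$ that is tight for $\xi(t)$ and starts at a vertex $u$ with $\xi_u(t)=q_u(t)$. If $\xi_v(t)=1$, we take the single vertex $v$. Otherwise the values on the path lie in $(0,1)$ and are nondecreasing. The path then visits the groups in order, and Lemma \ref{lem:near} applies to its part in each group. The arcs between groups cross any gap at most twice. Hence the path has a lift that crosses each gap at most $\chi=O(\log^4d)$ times.

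\paragraph{Shortcuts} A position $i$ inherits $p_i$, $q_i$, $\xi_i$ and its window from $\sigma(i)$. Divide the positions into \emph{blocks} of $\rho=\lceil\sqrt d\,\rceil$ consecutive ones, the last block being possibly shorter. Let $f_{ij}$ be the function on the arc $\sigma(i)\sigma(j)$ if there is one, and let $f_{ii}$ be the identity.

Inside the blocks we perform $\lceil\log_2\rho\rceil$ rounds of squaring, as in \cite{CM}. In one round we compute, for all $i\ne j$ in a common block, the lower envelope of the defined functions $f_{kj}\circ f_{ik}$ with $k$ in that block. We clear the window of each $i$ of the resulting breakpoints. The new $f_{ij}$ is a candidate that attains the envelope on the window.

Every $f_{ij}$ is the function of a walk in $G$, so $\xi_j(t)\le f_{ij}(\xi_i(t))$. After $\ell$ rounds, equality holds for $t\in I$ whenever a tight path with at most $2^\ell$ arcs has a lift from $i$ to $j$ inside the block. This follows by induction, taking $k$ in the middle of the lift. A round handles $O(N\rho^2)=O(d^2)$ functions. Summing up, the whole first part takes expected time $O(d^2\log^3(d+m))$.

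Let $G^*$ be the network on the positions that has an arc $ij$ for every defined $f_{ij}$ with $i\neq j$. The \emph{weight} $\mu(ij)$ is the least power of two that is at least $\max\{1,|i-j|/\rho\}$. A walk is \emph{light} if its total weight is at most
\[K=\lceil4\chi N/\rho\rceil+1=O(\sqrt d\log^4d).\]

\begin{lemma}\label{lem:light}
The network $G^*$ has at most $2\mu\rho N$ arcs of weight $\mu$. For every walk $W$ in $G^*$, the function $F_W$ is nonnegative at all good values. There are two light walks $W_1,W_2$ such that every bad $t\in I$ has $F_{W_1}(t)<0$ or $F_{W_2}(t)<0$.
\end{lemma}
\begin{proof}
The first claim is immediate, and the second holds because arcs of $G^*$ represent walks in $G$.

Consider one of the lifted tight paths found above. At most $\chi N/\rho$ of its arcs join different blocks. Replace each maximal subpath inside a block by its shortcut. The result is tight, has at most $2\chi N/\rho+1$ arcs, and satisfies $\sum|i-j|\le\chi N$. Since $\mu(ij)\le1+2|i-j|/\rho$, it is light.

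Hence $\min_v(\xi_v(t)-p_v(t))$ equals the minimum of $F_W(t)$ over the finitely many light walks. This holds in the interior of $I$, and by continuity on all of $I$. The sets $\{t\mid F_W(t)<0\}$ are nested among the walks for which $F_W$ has nonnegative slope, and also among the others. Take a light walk with the largest set from each nonempty family.
\end{proof}

\subsection{Second Part: Search with Sampled Probes}
We run the Bellman-Ford method on $G^*$ with affine functions of $t$ as labels, starting from $\psi_j=q_j$. Arcs between distant positions are relaxed less often, as is done along approximate topological orders in \cite{BPW}.

In round $k=1,\dots,K$ we compute, for every $j$, the lower envelope of $\psi_j$ and of the functions $f_{ij}\circ\psi_i$ for which $\mu(ij)$ divides $k$. A binary search with $O(\log d)$ probes removes all breakpoints from the interior of $I$. The new $\psi_j$ is a candidate that attains the envelope on $I$.

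An arc of weight $\mu$ is relaxed once in any $\mu$ consecutive rounds. So in the end $\psi_j\le f_W\circ q_i$ on $I$ for every light walk $W$ from $i$ to $j$, and every label comes from a walk. By Lemma \ref{lem:light}, a value $t\in I$ is then good if and only if $\psi_j(t)\ge p_j(t)$ for all $j$. We solve these inequalities directly.

Apart from the probes, the rounds take time $O(K\rho N\log^2d)=O(d^2\log^6d)$. It remains to perform the $O(K\log d)$ probes quickly. We use the reweighting idea of Clarkson \cite{C95} with two changes. The sampling probabilities are carried over from one probe to the next, and heavy arcs are only rarely checked for violation.

Let $\ell=\lceil\log_2N\rceil$. A \emph{reset} gives every arc $e$ of $G^*$ the probability $\pi_e=2^{-\ell}$ and sets a counter to $0$. We reset once before the first probe.

\begin{tabbing}
123\=123\=123\=123\=123\=123\=\kill
\>Algorithm Sampled Probe $(t)$;\\
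\>{\bf begin}\\
\>\>{\bf while} the counter is below $4K\ell$ {\bf do}\\
\>\>\>sample the arcs of $G^*$ independently with the probabilities $\pi_e$;\\
\>\>\>$\varphi:=$ the greatest solution below $q(t)$ of the sampled network;\\
\>\>\>{\bf if} $\varphi_j<p_j(t)$ for some $j$ {\bf then} return the path to $j$ in Dijkstra's forest;\\
\>\>\>{\bf for} each weight $\mu$, with probability $1/\mu$ {\bf do}\\
\>\>\>\>double $\pi_e$ for all arcs $e$ of weight $\mu$ that $\varphi$ violates;\\
\>\>\>increase the counter by one;\\
\>\>{\bf endwhile};\\
\>\>reset, and perform the probe by Dijkstra's algorithm on $G$;\\
\>{\bf end}.
\end{tabbing}

A returned path has $F_W(t)<0$, so the outcome is always correct. A violated arc was not sampled, so no probability ever exceeds $1$.

\begin{lemma}\label{lem:probe}
All probes of the second part together take expected time $O(d^2\log^{11}d)$.
\end{lemma}
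\begin{proof}
A \emph{phase} is the time from one reset to the next, or to the end of the search. We first bound the number of phases. Fix $W_1,W_2$ from Lemma \ref{lem:light} at the start of the second part, and put
\[\Phi=\sum_{e\in W_1\cup W_2}\mu(e)\log_2(1/\pi_e).\]
After a reset $\Phi\le2K\ell$. Within a phase $\Phi$ is nonnegative and never increases.

Call a sample a \emph{failure} if $\varphi\ge p(t)$. Suppose that a failure occurs at a bad $t$. Since $p(t)\le\varphi\le q(t)$ and one of $F_{W_1}(t),F_{W_2}(t)$ is negative, $\varphi$ violates an arc $e$ of $W_1$ or $W_2$. With probability $1/\mu(e)$ we double $\pi_e$, which lowers $\Phi$ by $\mu(e)$. So each such failure lowers $\Phi$ by at least $1$ in conditional expectation. The expected number of failures at bad values in a phase is therefore at most $2K\ell$.

A probe at a good value ends the search. So the search continues after a phase only if all its $4K\ell$ failures occurred at bad values. By Markov's inequality this has probability at most $1/2$, whatever happened earlier. The expected number of phases is at most two.

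Next we bound the size of the samples, by the double counting behind the sampling lemma of \cite{GW}. Fix $t$ and the probabilities, and let $E'$ be the sample. Let $\mathcal E_e$ be the event that $E'\setminus\{e\}$ and $E'\cup\{e\}$ have different greatest solutions below $q(t)$. It is independent of whether $e\in E'$. If $\varphi$ violates $e$, then $\mathcal E_e$ occurs. If $\mathcal E_e$ occurs and $e\in E'$, then $e$ belongs to Dijkstra's forest. Hence the expected increase of $\sum_e\pi_e$ caused by one sample is at most
\[\sum_e\pi_e\Pr[\mathcal E_e]=\sum_e\Pr[e\in E'\text{ and }\mathcal E_e]\le N.\]
After a reset $\sum_e\pi_e\le N$. Every sample is a failure or ends a probe, so a phase has at most $\tau=O(K\log d)$ samples. Each of them therefore has expected size $O(N\tau)$.

To draw a sample, keep the arcs of equal probability $2^{-i}$ in one array. The distance to the next sampled arc in the array is geometrically distributed. It can be drawn by binary search with $O(\log d)$ coin tosses, using a table of the powers of $1-2^{-i}$. These tables take time $O(d^2\log d)$ to build. So drawing a sample and running Dijkstra's algorithm on it take expected time $O(N\tau\log d)$. By Lemma \ref{lem:light}, checking for violations takes expected time $O(\rho N)$ for each weight. A phase thus costs
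\[O(N\tau^2\log d+\tau\rho N\log d+d^2)=O(d^2\log^{11}d).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:search}]
The two parts find a good $t$ if there is one, and one more run of Dijkstra's algorithm gives $\xi(t)$. The running time is the sum of the bounds above.

All functions that we store come from walks of polynomial length. Every endpoint of $I$ other than $0$ and $1$ solves a linear equation formed from such functions, their breakpoints and the boundaries of cells. It does not depend arithmetically on earlier endpoints. So all numbers have polynomial encoding length.
\end{proof}

\section{Systems without Interior Points}\label{sec:low}
Fukuda and Szedl\'ak \cite[Section 6]{FS} find a relative interior point, or detect infeasibility, in time $O(nd^2\log n)$. They then reduce to the full-dimensional case, and obtain the bound $O(nk^2s\log s+nd^2)$ in dimension $k$. Their reduction carries our improvement over.

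\begin{corollary}
Let $Ax\le b$ in $LI(2)$ define a $k$-dimensional polyhedron $P$ with $s$ facets. Given a relative interior point, one can find $d-k$ equations for the affine hull of $P$, and one constraint for each facet, in expected time $O(nk^2\log^{O(1)}s+nd^2)$.
\end{corollary}
\begin{proof}
The constraints that are tight at the given point define the affine hull. Integer-preserving Gaussian elimination selects $d-k$ of them and uses them to eliminate $d-k$ variables, in time $O(nd^2)$. Each step replaces a variable by an affine function of at most one other variable, so the system stays in $LI(2)$. After deleting zero rows it has the given point as an interior point, and its facets correspond to those of $P$. We delete zero columns and apply Theorem \ref{thm:main}.
\end{proof}

\section{The Exponent of the Dimension}\label{sec:clique}
We close with a reduction that explains the factor $d^2$.

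\begin{proposition}
Fix $k\ge1$. From a graph on $\nu$ vertices one can construct, in time $O(\nu^{k+1})$, a full-dimensional system in $LI(2)$ with $d\le6\nu$ and $n=O(\nu^{k+1})$ in which some constraints are marked. The graph has a clique of size $k+3$ if and only if some marked constraint is redundant.
\end{proposition}
\begin{proof}
Number the $k$-cliques $1,2,\dots$, and let $N_j$ be the set of common neighbors of the $j$-th one. Take variables $x_{u,1},\dots,x_{u,6}$ for each vertex $u$. For every ordered pair $(u,v)$ of adjacent vertices require
\[x_{v,2}\ge x_{u,1},\qquad x_{v,4}\ge x_{u,3},\qquad x_{v,6}\ge x_{u,5}.\]
For every $j$ and every $u\in N_j$ require
\[x_{u,3}\ge2jx_{u,2}-j^2,\qquad x_{u,5}\ge2j^2x_{u,4}-j^4,\qquad x_{u,6}\ge4j^3x_{u,1}-3j^4,\]
and mark the last constraint with $(u,j)$. The three right-hand sides are the tangents of $\lambda^2$ at $j$, of $\lambda^2$ at $j^2$, and of $\lambda^4$ at $j$. No constraint is a multiple of another. Choosing the values layer by layer gives an interior point.

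If $u,v,w$ form a triangle in $N_j$, then the constraints along $x_{u,1},x_{v,2},x_{v,3},x_{w,4},x_{w,5},x_{u,6}$ imply the constraint $(u,j)$.

Now let $u\in N_j$ lie in no triangle inside $N_j$. Put $x_{u,1}=j$, and $x_{v,1}=0$ for $v\ne u$. Layer by layer, give every other variable the least nonnegative value allowed by the constraints other than $(u,j)$. All values are integers. They are at most $j$ in layer $2$, at most $j^2$ in layers $3$ and $4$, and at most $j^4$ in layers $5$ and $6$.

A tangent meets its strictly convex function only at the point of tangency. So $x_{v,3}=j^2$ requires that $v$ is a neighbor of $u$ in $N_j$, and $x_{w,5}=j^4$ requires that $w$ is a neighbor of such a $v$ in $N_j$. No such $w$ is adjacent to $u$, and the other marked constraints give bounds below $j^4$. Hence $x_{u,6}<j^4$, and $(u,j)$ is the only violated constraint.
\end{proof}

Detecting redundancies in time $O(nd^{2-\varepsilon})$ would therefore find cliques of size $k+3$ in time $O(\nu^{k+3-\varepsilon})$. Such bounds are known through fast matrix multiplication \cite{NP}, but as far as we know only by algebraic methods. This is evidence rather than an unconditional lower bound. It also leaves room for faster algorithms when $s$ is much smaller than $d^2$.

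\begin{thebibliography}{99}
\bibitem{BPW} A. Bernstein, M. Probst Gutenberg and C. Wulff-Nilsen. Near-optimal decremental SSSP in dense weighted digraphs. In \emph{Proc.\ 61st FOCS}, 2020.
\bibitem{Chan} T. M. Chan. Optimal output-sensitive convex hull algorithms in two and three dimensions. \emph{Discrete Comput.\ Geom.} 16:361--368, 1996.
\bibitem{C94} K. L. Clarkson. More output-sensitive geometric algorithms. In \emph{Proc.\ 35th FOCS}, pages 695--702, 1994.
\bibitem{C95} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42:488--499, 1995.
\bibitem{CM} E. Cohen and N. Megiddo. Improved algorithms for linear inequalities with two variables per inequality. \emph{SIAM J. Comput.} 23:1313--1347, 1994.
\bibitem{DKNOV} D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. V\'egh. A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. In \emph{Proc.\ 56th STOC}, 2024.
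\bibitem{Dreyfus} S. E. Dreyfus. An appraisal of some shortest-path algorithms. \emph{Oper.\ Res.} 17:395--412, 1969.
\bibitem{FS} K. Fukuda and M. Szedl\'ak. Redundancies in linear systems with two variables per inequality. arXiv:1610.02820, 2016.
\bibitem{GW} B. G\"artner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput.\ Geom.} 25:569--590, 2001.
\bibitem{HJS} B. Haeupler, Y. Jiang and T. Saranurak. Deterministic negative-weight shortest paths in nearly linear time via path covers. arXiv:2511.08551, 2025.
\bibitem{HLLZ} I. M. Hair, G. Z. Li, J. Li and J. Zhang. Improved strongly polynomial work-span tradeoffs for directed single source shortest paths. arXiv:2607.19342, 2026.
\bibitem{HMNT} D. S. Hochbaum, N. Megiddo, J. Naor and A. Tamir. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. \emph{Math.\ Program.} 62:69--83, 1993.
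\bibitem{HN} D. S. Hochbaum and J. Naor. Simple and fast algorithms for linear and integer programs with two variables per inequality. \emph{SIAM J. Comput.} 23:1179--1192, 1994.
\bibitem{K} A. Karczmarz. Improved strongly polynomial algorithms for deterministic MDPs, 2VPI feasibility, and discounted all-pairs shortest paths. In \emph{Proc.\ SODA}, 2022. arXiv:2110.15070.
\bibitem{KNS} A. Karczmarz, W. Nadara and M. Soko{\l}owski. Strongly polynomial parallel work-depth tradeoffs for directed SSSP. arXiv:2510.19780, 2025.
\bibitem{Li} J. Li. Deterministic padded decompositions and negative-weight shortest paths. arXiv:2511.07859, 2025.
\bibitem{LTF} Y. Li, J. Tang and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.
\bibitem{M} N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. \emph{J. ACM} 30:852--865, 1983.
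\bibitem{NP} J. Ne\v{s}et\v{r}il and S. Poljak. On the complexity of the subgraph problem. \emph{Comment.\ Math.\ Univ.\ Carolin.} 26:415--419, 1985.
\end{thebibliography}
\end{document}
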